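\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[round,authoryear]{natbib}
\usepackage{sectsty}

\newcommand{\clw}{\mathcal{W}}
\newcommand{\clr}{\mathcal{R}}
\newtheorem{theorem}{{\sc Theorem}}
\newtheorem{prop}{{\sc Proposition}}
\newtheorem{defn}{{\sc Definition}}
\newtheorem{obs}{{\sc Observation}}
\newtheorem{example}{{\sc Example}}
\newtheorem{assumption}{{\sc Assumption}}
\newenvironment{proof}{\noindent {\sl Proof\/}:\enspace}{\hfill $\blacksquare$ \vspace{12pt}}
\sectionfont{\centering\normalfont\scshape}
\subsectionfont{\centering\normalfont\scshape}

\begin{document}
\title{{\sc Matching of Likes under Three Updating Rules: A Short Proof of Incentive Compatibility}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dimitrov and Majumdar (2025) state that the mechanism which matches assortatively and announces all reported worker types is incentive compatible when firms' beliefs satisfy nontrivial updating. Their proof relies on two further rules. Firms treat reports as upper bounds on types, and they discard type assignments that put a detected liar in a higher position from which no lie succeeds. Under the same three rules, we prove incentive compatibility in a few lines and without case distinctions. One argument covers distinct reports, tied reports, and announcements of lower contour sets. The third rule cannot be left out: with $n\geq 3$ workers and at least $n+2$ types, the first two do not imply incentive compatibility.
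\end{abstract}

\section{Introduction}

In the model of \citet{GS}, a market in which each side agrees on a strict ranking of the other has a single stable matching. The best firm employs the best worker, the second firm the second worker, and so on. If only the workers know their types, a designer who wants this matching has to ask for them, and each worker is tempted to exaggerate.

\citet{DM}, henceforth DM, propose to deter exaggeration through the threat of blocking. Their \textit{assortative matching with informative public announcement} (AMIPA) mechanism sorts the workers by their reports and publishes the set of reported types. Each firm then learns the true type of its employee. A lie counts as successful only if it earns a better firm and the resulting matching is not blocked. The main result of DM is that no lie is successful. They prove it for distinct reports (their Theorem 1) and extend it to tied reports (their Theorem 2).

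This note gives a shorter proof of both theorems. We first have to be precise about the hypotheses. In the proof of DM, a firm that catches its employee lying reasons by three rules.
\begin{enumerate}
\item \textit{Nontrivial updating.} Some other worker's type exceeds the liar's true type and is at most her report.
\item \textit{Upward reporting.} Workers do not understate their types.
\item \textit{Elimination.} If the liar stands higher among the workers than the others' reports suggest, then it is not in a position from which every lie fails.
\end{enumerate}
Only the first rule appears in their theorem statements. The second is adopted in their text, and the third is applied in their induction step. Read with the first rule alone, or with the first two, both theorems are false as soon as there are $n\geq3$ workers and at least $n+2$ types (Proposition \ref{without}). We therefore prove the result under the three rules on which the original proof rests. Our Theorem \ref{main} holds for every market size, type set, tie-breaking rule and set of admissible report profiles.

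The idea is to look at a successful liar whose true position is as high as possible. Her new employer does not block with the worker she has just passed, so it must think that this worker could be worse than she is. In that event the liar would stand higher still, and from there no lie succeeds.

\subsection{Two Examples}

Both examples have firms $i_1,i_2,i_3$, listed from best to worst, workers $j_1,j_2,j_3$, and possible worker types $1,\dots,5$. The true types are $(4,3,2)$, and $j_3$ reports $5$ while the others tell the truth. The mechanism selects $\{(i_1,j_3),(i_2,j_1),(i_3,j_2)\}$, and the firms can infer the report profile $(4,3,5)$.

\begin{example}\label{ex1}
{\rm Let the firms use the first two rules and nothing else. Firm $i_1$ sees that its employee has type $2$, and considers possible exactly the assignments
\[
(4,3,2),\qquad (4,1,2),\qquad (3,1,2),\qquad (1,3,2).
\]
It is sure that a better worker exists. However, $j_1$ is worse than $j_3$ in the fourth assignment, and $j_2$ is worse than $j_3$ in the second. So $i_1$ blocks with neither. Firm $i_2$ could attract only $j_2$, who is worse than its employee, and firm $i_3$ attracts nobody. The lie succeeds.}
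\end{example}

\begin{example}\label{ex2}
{\rm Now add the third rule. A worker who is truly second can never lie successfully. Her new employer knows that the bottom worker is worse than she is and that somebody is better, so it blocks with the remaining worker. Each of the last three assignments in Example \ref{ex1} makes $j_3$ second, and is therefore discarded. Firm $i_1$ is left with $(4,3,2)$ and blocks with $j_2$. The lie fails.}
\end{example}

\subsection{Related Literature}

The model, the mechanism and the result are due to DM, and theirs is the only earlier proof we know of. We also take two ideas from that proof: measuring a lie by the liar's true position, and using the worker directly above her as the blocking partner. DM establish a base case, classify lies by the number of workers passed, and run separate case analyses for lies that reach the top firm and lies that do not. They handle ties by passing to an auxiliary market with a larger type set. Our contribution is to remove these steps, and to determine what the theorem needs to assume.

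Blocking by a firm that must gain at every assignment it considers possible follows \citet{LMPS}, who eliminate blocked outcomes iteratively. \citet{Bik} studies markets without transfers, and \citet{CH} allow for private information on both sides. The first and third rules above are forms of forward induction: the observer of a deviation dismisses explanations under which it could not have paid. This idea is familiar from \citet{CK}, and \citet{Pom} uses forward induction to give a foundation for the stability notion of \citet{LMPS}. Our proofs use no result from these papers or from DM.

Section 2 sets out the model and the three rules. Section 3 states the theorem and examines its hypotheses, Section 4 treats private announcements, and Section 5 concludes. The theorem is proved in the Appendix.

\section{Preliminaries}

We work in the model of DM. There are $n$ firms, $I=\{i_1,\dots,i_n\}$, and $n$ workers, $J=\{j_1,\dots,j_n\}$. Everyone prefers any partner to none, and all matchings below pair each firm with one worker. The partner of agent $a$ in a matching $\mu$ is $\mu(a)$.

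\medskip\noindent
\textsc{Types and Preferences:} It is commonly known that all workers rank the firms in the order $i_1,\dots,i_n$, best first. Workers' types lie in $T=\{t_1,\dots,t_L\}$, where $t_1>\dots>t_L>0$ and $L>n$, and firms prefer higher types. A \textit{type assignment} is an injective map $w:J\to T$, and $\clw$ is the set of these maps. The \textit{position} of worker $j$ at $w$ is
\[
p_j(w)=1+|\{h\in J\mid w(h)>w(j)\}|.
\]

\noindent
\textsc{Information Structures:} Firm $i$ observes the matching $\mu$, its employee's type, and a signal $\lambda_i$. An information structure specifies the assignments that it then considers possible,
\[
\Pi_i(w,\mu,\lambda_i)\subseteq\{w'\in\clw\mid w'(\mu(i))=w(\mu(i))\}.
\]

\noindent
\textsc{Matching States:} A matching state consists of $w$, $\mu$ and these information sets.

\begin{defn}
A firm $i$ and a worker $k$ \textbf{block} a matching state if $i$ is better than $\mu(k)$ and $w'(k)>w'(\mu(i))$ for all $w'\in\Pi_i(w,\mu,\lambda_i)$. A state that no pair blocks is \textbf{stable}.
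\end{defn}

\subsection{Matching Mechanisms}

Fix a set $\clr\subseteq T^n$ of admissible report profiles and an ordering $\tau$ of the workers. At a profile $r$, the assortative rule $\sigma^A_\tau$ lists the workers by decreasing report, breaks ties by $\tau$, and gives the $m$-th worker to $i_m$. We write $\mu_r$ for this matching. A mechanism $\langle\sigma^A_\tau,\alpha\rangle$ also sends each firm $i$ a signal $\alpha_i(r)\subseteq T$. We abbreviate $\Pi_i(w,\mu_r,\alpha_i(r))$ to $\Pi_i(w,r)$, and refer to the resulting matching state as the state at $(w,r)$.

\begin{defn}
Let $w\in\clw$, $j\in J$ and $t\in T$, with $r=(w_{-j},t)\in\clr$. The triple $(w,j,t)$ is a \textbf{gainful misreport} from position $p_j(w)$ if its \textbf{employer} $\mu_r(j)$ is better than $\mu_w(j)$. It is \textbf{successful} if, in addition, the state at $(w,r)$ is stable. A mechanism is \textbf{incentive compatible} if no misreport is successful.
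\end{defn}

A change in one report does not alter the order of the other workers. A worker who moves up the list thus passes the worker directly above her and stays ahead of those below her. We record this for later use.

\begin{obs}\label{pass}
{\rm Let $(w,j,t)$ be a gainful misreport with profile $r$ and employer $i$, and let $k$ be the worker directly above $j$ at $w$. Then $\mu_r$ matches $k$, and every $h$ with $w(h)<w(j)$, to firms worse than $i$. In particular, $i\neq i_n$ and $t\geq w(k)>w(j)$.}
\end{obs}

We now state the three rules. For a worker $j$ and types $x<t$, let
\[
\clw_j(x,t)=\{w'\in\clw\mid w'(j)=x\text{ and }x<w'(h)\leq t\text{ for some }h\in J\}.
\]

\begin{assumption}[Nontrivial updating]\label{NT}
Let $w\in\clw$, $r\in T^n$, $i\neq i_n$ and $j=\mu_r(i)$. If $r(j)\in\alpha_i(r)$ and $r(j)>w(j)>t_L$, then $\Pi_i(w,r)\subseteq\clw_j(w(j),r(j))$.
\end{assumption}

This is Assumption 1 of DM. We need the other two rules only for the employer of a gainful misreport.

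\begin{assumption}[Upward reporting]\label{UP}
Let $(w,j,t)$ be a gainful misreport with profile $r$ and employer $i$. Then $w'(h)\leq r(h)$ for every $w'\in\Pi_i(w,r)$ and every worker $h$ whom $\mu_r$ matches to a firm worse than $i$.
\end{assumption}

DM impose this bound for all firms and all workers at the start of the proof of their Statement A, and use it again in both steps of their Statement B.

\begin{assumption}[Elimination]\label{EL}
Let $(w,j,t)$ be a gainful misreport with profile $r$ and employer $i$, and let $q<p_j(w)$. If no misreport from position $q$, by any worker at any type assignment, is successful, then $\Pi_i(w,r)$ contains no $w'\in\clw_j(w(j),t)$ with $p_j(w')=q$.
\end{assumption}

This is the inference that DM make in Statement B, in Subcase A(ii) of Step 1 and in Case A of Step 2. There, non-manipulability at the position $p_j(w')$ is their reason for removing $w'$ from the firm's information set.\footnote{Their cases are written with strict inequalities and pass over the possibility that $w'(h)=t$. Assumption \ref{NT} admits such assignments, and their argument needs them removed too. For instance, if $j_3$ reports $4$ at $w=(5,3,2)$, her employer does not block as long as it retains $w'=(4,1,2)$.} The rule is not circular, since the restriction at one position refers only to misreports from strictly higher positions. It holds, in particular, if the employer keeps an assignment $w'\neq w$ only when the same lie would succeed at $w'$.

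\section{Informative Public Announcements}

The AMIPA mechanism is $\langle\sigma^A_\tau,\alpha^I\rangle$, where $\alpha^I_i(r)=\{r(h)\mid h\in J\}$ for every firm $i$.

\subsection{Distinct and Coinciding Reports}

\begin{theorem}\label{main}
Let $\clr\subseteq T^n$ and $\tau$ be arbitrary. If the information structure satisfies Assumptions \ref{NT}--\ref{EL}, then the AMIPA mechanism is incentive compatible.
\end{theorem}

The proof is in the Appendix. The case $\clr\subseteq\clw$ is Theorem 1 of DM and the case $\clr=T^n$ is their Theorem 2, each with the premises of its proof written out.

A firm with an empty information set blocks with any willing worker. We therefore check that the assumptions do not force information sets to be empty.

\begin{prop}\label{exist}
For the AMIPA mechanism there is an information structure $\Pi^*$ satisfying Assumptions \ref{NT}--\ref{EL} in which every information set is nonempty and depends only on what the firm observes.
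\end{prop}

\begin{proof}
Let firm $i_m$ observe the matching $\mu$, the announcement $\lambda$, and the type $x$ of $j=\mu(i_m)$. Suppose first that some gainful misreport $(w,j,t)$ produces this observation. Then the observation determines $w$. Indeed, $\mu$ orders the other workers by type, and the set of their types is $\lambda$ if $|\lambda|=n-1$, and $\lambda$ without its $m$-th largest element if $|\lambda|=n$. Let the information set be $\{w\}$. This satisfies Assumptions \ref{UP} and \ref{EL}. By Observation \ref{pass}, the smallest element of $\lambda$ above $x$ is $w(k)$. Hence $w\in\clw_j(x,t')$ for every $t'\in\lambda$ above $x$, and Assumption \ref{NT} holds for every profile that produces the observation.

At any other observation only Assumption \ref{NT} can apply, and we take the largest set it permits. If it does apply, this set contains every assignment that gives $j$ the type $x$ and another worker the next type above $x$. So the set is nonempty.
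\end{proof}

\subsection{Updating without Elimination}

For misreports that create no tie, the next result describes exactly what the first two rules achieve.

\begin{prop}\label{without}
Consider the AMIPA mechanism.
\begin{itemize}
\item[(a)] A gainful misreport $(w,j,t)$ with $(w_{-j},t)\in\clw$ is successful under some information structure satisfying Assumptions \ref{NT} and \ref{UP} if and only if $p_j(w)\geq3$ and some type below $w(j)$ is unassigned at $w$.
\item[(b)] If $n\geq3$, $L\geq n+2$ and $\clr\supseteq\clw$, then Assumptions \ref{NT} and \ref{UP} do not imply incentive compatibility. If $\clr\subseteq\clw$ and either $n\leq2$ or $L=n+1$, then they do.
\end{itemize}
\end{prop}

\begin{proof}
(a) Let $r$, $i$ and $k$ be as in Observation \ref{pass}.

\smallskip\noindent
\textsc{($\Rightarrow$) Part:} The derivation of \eqref{descent} in the Appendix uses only Assumptions \ref{NT} and \ref{UP} and the success of the misreport. It yields $w'\in\clw_j(w(j),t)$ with $p_j(w')<p_j(w)$. Some worker is above $j$ at $w'$, so $p_j(w)\geq3$. Moreover, $w'$ uses more types below $w(j)$ than $w$ does, so $w$ leaves one of them unassigned.

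\smallskip\noindent
\textsc{($\Leftarrow$) Part:} Let $u<w(j)$ be unassigned at $w$. We change $\Pi^*$ only at the observations that the firms make at $(w,r)$. Each firm now keeps all assignments $w'$ that agree with the type it observes and satisfy $w'(h)\leq r(h)$ for all $h$. Firm $i$ also requires $w'\in\clw_j(w(j),t)$. As $r$ has no ties, no other profile produces the same matching and announcement. Hence Assumptions \ref{NT} and \ref{UP} still hold.

All the new information sets contain $w$, so a firm can block only with a worker who is truly better than its employee. Consider a firm with employee $g\neq j$. Any worker $h$ at a worse firm has $w(h)\leq r(h)<r(g)=w(g)$, so this firm does not block.

Consider finally firm $i$ and a worker $h$ with $w(h)>w(j)$. Starting from $w$, lower the type of $h$ to $u$. If $h=k$, also lower the type of the top worker to $w(k)$; the top worker is not $k$, because $p_j(w)\geq3$. The resulting map is injective, lies weakly below $r$, and gives some worker the type $w(k)$, where $w(j)<w(k)\leq t$. It therefore belongs to $\Pi_i(w,r)$. Since it puts $h$ below $j$, the pair $(i,h)$ does not block. The state is stable.

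\smallskip\noindent
(b) For the first claim, apply (a) to $w(j_\ell)=t_{\ell+1}$, $\ell=1,\dots,n$, with $j_3$ reporting $t_1$. The type $t_{n+2}$ is unassigned. For the second claim, no gainful misreport meets the conditions in (a). If $n\leq2$, there is no third position. If $L=n+1$, the only unassigned type is $t$, which exceeds $w(j)$.
\end{proof}

\section{Private Announcements}

DM also consider telling each firm only the reports that do not exceed its employee's report:
\[
\alpha^L_i(r)=\{r(h)\mid h\in J,\ r(h)\leq r(\mu_r(i))\}\quad\text{for }i\neq i_n,\qquad \alpha^L_{i_n}(r)=\emptyset.
\]
The following is their Proposition 2, again with all three rules stated.

\begin{prop}
Let $\clr\subseteq T^n$ and $\tau$ be arbitrary. If the information structure satisfies Assumptions \ref{NT}--\ref{EL} for $\langle\sigma^A_\tau,\alpha^L\rangle$, then this mechanism is incentive compatible.
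\end{prop}

\begin{proof}
The only property of the announcement used in the proof of Theorem \ref{main} is that $r(\mu_r(i))\in\alpha_i(r)$ for $i\neq i_n$. The rule $\alpha^L$ has this property.
\end{proof}

When reports coincide, a set of reported types need not reveal who reported what. The bounds in Assumption \ref{UP} can nevertheless be read off either announcement. After a gainful misreport, the workers placed below the liar have distinct reports, and the $\ell$-th of them from the bottom has reported the $\ell$-th smallest announced type. At any other profile with the same matching and announcement, her report is at most that type.

\section{Concluding Remarks}

Each rule has one task in the proof. Upward reporting turns the employer's doubt about one worker into a higher position for the liar. Nontrivial updating makes the doubted assignment eligible for elimination, and elimination removes it.

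Elimination does not give the result by itself, even together with nontrivial updating. In the market of Section 1.1, let the firms use Assumption \ref{NT} and nothing else, and let $j_2$ report $5$ at $(4,3,2)$. Firm $i_1$ retains both $(4,3,2)$ and $(2,3,4)$, while firm $i_2$ retains $(4,3,2)$. This misreport from position $2$ therefore succeeds, much as in Proposition 3 of DM. Assumption \ref{EL} then imposes no restriction at all: its premise fails for $q=2$, and no assignment in $\clw_j(x,t)$ puts $j$ first.

\appendix
\section*{Appendix}
\section{Proof of Theorem \ref{main}}

\begin{proof}
Suppose that successful misreports exist, and choose one, $(w,j,t)$, with $p_j(w)$ as small as possible. Let $r$, $i$ and $k$ be as in Observation \ref{pass}.

Worker $k$ prefers $i$ to her own firm, yet $(i,k)$ does not block. Since type assignments are injective, some $w'\in\Pi_i(w,r)$ has
\[
w'(k)<w'(j)=w(j).
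\]
Thus $t>w(j)>t_L$. Also $i\neq i_n$ and $t\in\alpha_i^I(r)$, so Assumption \ref{NT} applies. By Assumption \ref{UP}, every worker $h$ below $j$ at $w$ has $w'(h)\leq r(h)=w(h)<w'(j)$. Hence all these workers are still below $j$ at $w'$, and $k$ has joined them. Altogether,
\begin{equation}\label{descent}
w'\in\clw_j(w(j),t)\qquad\text{and}\qquad p_j(w')<p_j(w).
\end{equation}

By the choice of $(w,j,t)$, no misreport from position $p_j(w')$ is successful. Assumption \ref{EL} now gives $w'\notin\Pi_i(w,r)$, a contradiction.
\end{proof}

\begin{thebibliography}{9}

\bibitem[Bikhchandani(2017)]{Bik}
Bikhchandani, S. (2017): ``Stability with One-Sided Incomplete Information,'' \textit{Journal of Economic Theory}, 168, 372--399.

\bibitem[Chen and Hu(2023)]{CH}
Chen, Y.-C. and G. Hu (2023): ``A Theory of Stability in Matching with Incomplete Information,'' \textit{American Economic Journal: Microeconomics}, 15(1), 288--322.

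\bibitem[Cho and Kreps(1987)]{CK}
Cho, I.-K. and D. M. Kreps (1987): ``Signaling Games and Stable Equilibria,'' \textit{Quarterly Journal of Economics}, 102, 179--221.

\bibitem[Dimitrov and Majumdar(2025)]{DM}
Dimitrov, D. and D. Majumdar (2025): ``Incomplete Information and Matching of Likes: A Mechanism Design Approach,'' arXiv:2512.18764, version of December 2025.

\bibitem[Gale and Shapley(1962)]{GS}
Gale, D. and L. S. Shapley (1962): ``College Admissions and the Stability of Marriage,'' \textit{American Mathematical Monthly}, 69, 9--15.

\bibitem[Liu et~al.(2014)]{LMPS}
Liu, Q., G. J. Mailath, A. Postlewaite, and L. Samuelson (2014): ``Stable Matching with Incomplete Information,'' \textit{Econometrica}, 82, 541--587.

\bibitem[Pomatto(2022)]{Pom}
Pomatto, L. (2022): ``Stable Matching under Forward-Induction Reasoning,'' \textit{Theoretical Economics}, 17, 1619--1649.

\end{thebibliography}

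\end{document}
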